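# How many unstable directions can an update gate remove without fine-tuning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The update gate of a recurrent network gives each unit its own time constant, and it pinches the unstable part of the Jacobian spectrum. The existing theory treats the gates as independent of the weights. Here we ask how much better trained gates can do. We study the fixed-point Jacobian of $N$ units with Gaussian weights and no feedback through the output gate. The gates and the bounded activation slopes may be arbitrary functions of the weights, under two restrictions: the gates occupy at most $N^{1-\delta}$ octaves, and the weights are afterwards perturbed by independent noise, which may be as small as $e^{-N^{o(1)}}$. We prove that the unstable eigenvalues then follow the law predicted for independent gates, and we optimize this law exactly. If the slopes are at most $g$ and have root mean square $\rho>1$, a fraction at least $(\rho-1)^2/(2g^2)-o(1)$ of the modes is unstable. This constant is sharp, and equal gates give the largest fraction. A construction with one timescale per unit shows that the lower bound fails when $N$ octaves are allowed.

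## I. Introduction

Gates allow a recurrent neural network (RNN) to control its own timescales. Krishnamurthy, Can and Schwab [1] found that a steep update gate pinches the Jacobian spectrum of a random RNN at the origin and suppresses its unstable directions. For a binary gate, this leads to marginal stability over a range of parameters, without fine-tuning. Related results concern discrete-time architectures [2] and memory manifolds [3].

Two questions remain. The first is how many unstable directions the gate actually removes, as opposed to slowing them down. The second is whether training can improve the effect. The calculation in [1] rests on the *local chaos hypothesis* [4], which treats the state of the network as independent of its weights. A trained gate has no reason to obey this hypothesis.

For gates independent of the weights, the spectral density is given by the formulas of Ahmadian, Fumarola and Miller [5]. Gibbs et al. [6] studied the same ensemble in ecology by the cavity method, and found that heterogeneous rates do not move the stability threshold. Rigorous limit laws for deterministic deformations appear in [7, 8]. Gates that depend on the weights can behave very differently. Fisher and Fuller [9] showed that a nested sequence of principal minors with suitable signs allows a matrix to be stabilized by a positive diagonal factor. With complex diagonal factors, a generic matrix can be given any spectrum [10].

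In this work we answer both questions for the fixed-point Jacobian without output-gate feedback.

1. Suppose that the gates occupy at most $N^{1-\delta}$ octaves and that the weights receive a tiny perturbation after training. Then the local chaos prediction for the unstable spectrum is correct, however the gates and slopes were chosen (Theorem 1).
2. We find the largest and smallest fractions of unstable modes allowed by this prediction, for every profile of slopes (Theorem 2). For uniform slopes, gating can change the exponent with which unstable modes appear from $3/2$ to $2$, and no further.
3. With one timescale per unit, the lower bound can be broken (Theorem 3).

The potential that describes independent gates is known [5, 11, 12]. To our knowledge, its validity for weight-dependent gates and the solution of the extremal problem are new. The longer proofs are given in the Appendices.

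## II. A model of trained gates

The network of [1], without direct input to $h$, is

$$
\dot h=\sigma_z(z)\odot\big(-h+J^h(\phi(h)\odot\sigma_r(r))\big),
$$

$$
\tau_z\dot z=-z+J^z\phi(h)+I^z,\qquad \tau_r\dot r=-r+J^r\phi(h)+I^r .
$$

Consider a fixed point at which $\phi\,\sigma_r'=0$. This covers every fixed point when the output gate is constant ($\alpha_r=0$ in [1]). It also covers the rest state $h=0$ for any output gate, when $\phi(h)=\tanh(g_hh)$. The Jacobian is then block triangular. Apart from $-1/\tau_z$ and $-1/\tau_r$, its eigenvalues are those of

$$
\mathcal D=[d]\,\big(-1+J[\gamma]\big),\qquad d_i=\sigma_z(z_i),\quad \gamma_i=\phi'(h_i)\,\sigma_r(r_i). \tag{1}
$$

Here $J=J^h$, and $[v]$ is the diagonal matrix with entries $v_i$. We call $d_i\in[0,1]$ the *gates* and $\gamma_i\in[0,g]$ the *slopes*. Let $n_+$ be the number of eigenvalues of $\mathcal D$ with positive real part.

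Let $J^0$ and $G$ be independent matrices with independent $\mathcal N(0,1/N)$ entries, where $N\ge2$. A *gate rule* is any measurable map $J^0\mapsto(d,\gamma)$. We evaluate Eq. (1) at

$$
J=\sqrt{1-\epsilon^2}\,J^0+\epsilon G,\qquad 0<\epsilon\le1,
$$

and put $\ell=\log(N/\epsilon)$. The rule thus knows the weights to precision $\epsilon$, which is what we mean by the absence of fine-tuning. The case $\epsilon=1$ gives independent gates. At the rest state, a rule is a choice of the static inputs $I^z$ and $I^r$. At other fixed points, we hold the state fixed while perturbing the weights.

A rule *occupies at most $L$ octaves* if its nonzero gates always meet at most $L$ of the intervals $(2^{-k-1},2^{-k}]$. These intervals need not be adjacent.

For a frozen unit, with $d_i=0$, we set $\gamma_i=0$ and then $d_i=1$. This changes no eigenvalue outside $(-\infty,0]$. We may therefore define $\tau_i=1/d_i$ for all $i$. Brackets $\langle\cdot\rangle$ denote averages over the $N$ units, and

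$$
\rho^2=\langle\gamma^2\rangle .
$$

In this notation, the instability condition (6) of [1] is $\rho>1$. Its marginal stability condition (8) is $\rho<1$, with the frozen units counted as zero.

## III. Training does not change the unstable spectrum

Write the spectral parameter as $s=e^{x+i\theta}$, and let $T_i(s)=1/(1+s\tau_i)$. For a vector $y\ge0$, define

$$
U(y)=\max_{q\ge0}\Big[\sum_i\log(1+q\gamma_i^2y_i)-Nq\Big],\qquad \mathcal U(x,\theta)=U\big(|T(s)|^2\big). \tag{2}
$$

The local chaos hypothesis predicts the eigenvalue density $\Delta\mathcal U/4\pi$ in the coordinates $(x,\theta)$. The corresponding fraction of unstable modes is

$$
\nu(d,\gamma)=\frac1\pi\int_0^\infty\Big\langle\frac{\tau}{1+\omega^2\tau^2}-\frac{\tau}{1+\omega^2\tau^2+q(\omega)\gamma^2}\Big\rangle\,d\omega. \tag{3}
$$

Here $q(\omega)$ is the positive root of $\langle\gamma^2/(1+\omega^2\tau^2+q\gamma^2)\rangle=1$, or zero if there is none.

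**Theorem 1.** *For $g>0$ and $0<\delta<1$ there are $C,c>0$ such that the following holds for all $N$, all $\epsilon$, and every gate rule occupying at most $N^{1-\delta}$ octaves.*

*(a) Let $\varphi(x,\theta)=\psi(x)\chi(\theta)$, where $\chi\in C^2$ is supported in $[-\pi/2,\pi/2]$, and $\psi\in C_c^2(\mathbb R)$ satisfies $\|\psi\|_\infty+\|\psi''\|_1\le1$. The function $\psi$ may depend on $J^0$. Summing over the nonzero eigenvalues $\lambda$ of $\mathcal D$,*

$$
\mathbb E\,\Big|\sum_\lambda\varphi(\log|\lambda|,\arg\lambda)-\frac1{4\pi}\iint\mathcal U\,\Delta\varphi\;dx\,d\theta\Big|\le C\,\|\chi''\|_1\,\ell^3N^{1-c}.
$$

*(b) The number of unstable modes satisfies*

$$
\mathbb E\,\big|n_+-N\nu(d,\gamma)\big|\le C\,\ell^3N^{1-c}.
$$

The errors are $o(N)$ whenever $\log(1/\epsilon)=N^{o(1)}$.

The difficulty is that an octave may hold only $N^\delta$ units, while the rule has $N!$ ways of ordering them. A concentration estimate for a single octave is then too weak for a union bound. We instead expose the rows of $J$ from fast to slow, and control all octaves with one exponential moment. This describes each group of units by a random potential that depends on the faster units. A deterministic refinement argument then shows that most of these potentials agree with $U$. The proof is in Appendices A–C.

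Part (a) also limits the speed of pinching.

**Corollary.** *Assume the hypotheses of Theorem 1, with $\ell=N^{o(1)}$, and fix $\vartheta>0$. Suppose that $d_*>0$, which may depend on $J^0$, satisfies $N^{-1}\sum_{i:\,d_i\ge d_*}\gamma_i^2\ge1+\vartheta$. There is $c'=c'(g,\vartheta)>0$ such that, with probability tending to one, at least $c'N$ eigenvalues have real part at least $c'd_*$.*

For example, take $\gamma_i=g\in(1,\sqrt2)$ and gate values $1/(1+e^{-\alpha_zz_i})$ with independent $z_i\sim\mathcal N(0,\Delta_z)$. Assign these values to the units in any order, trained or not. For every $a$ with $\mathbb P(\mathcal N(0,1)>-a)>g^{-2}$, the leading spectral edge is at least a constant times $e^{-a\alpha_z\sqrt{\Delta_z}}$ as $N\to\infty$. No assignment therefore pinches the spectrum faster than exponentially in $\alpha_z$, the dependence found in [1].

## IV. The update gate lowers the number of unstable modes to a sharp floor

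### A. The extremal gates

Assume $\rho>1$. Put $m_i=\sqrt{1+q\gamma_i^2}$, and let $q_0\in(0,1]$ solve $\langle\gamma^2/m^2\rangle=1$. For $0<q<q_0$, define

$$
\mathcal K_q=\big\{p\in[0,1]^N:\ \langle\gamma^2m^{-2}(1-p)\rangle=1\big\},
$$

and set

$$
\nu_-(\gamma)=\frac14\int_0^{q_0}\min_{p\in\mathcal K_q}\langle\gamma^2m^{-3}p\rangle\,dq .
$$

**Theorem 2.** *For all $\gamma\in[0,g]^N$ with $\rho>1$ and all $d\in(0,1]^N$,*

$$
\frac{(\rho-1)^2}{2g^2}\ \le\ \nu_-(\gamma)\ \le\ \nu(d,\gamma)\ \le\ \nu(\mathbf 1,\gamma). \tag{4}
$$

*The first inequality is an equality if every slope is $0$ or $g$. For each $2\le k\le N$, there are gates taking at most $k$ values with $\nu(d,\gamma)\le\nu_-(\gamma)+C(g)/k$.*

*Proof.* The integrand of Eq. (3) equals

$$
\int_0^{q(\omega)}\big\langle\tau\gamma^2(m^2+\omega^2\tau^2)^{-2}\big\rangle\,dq .
$$

Let $\omega(q)$ be the inverse of $q(\omega)$, and put

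$$
p_i=\frac{\omega(q)^2\tau_i^2}{m_i^2+\omega(q)^2\tau_i^2}.
$$

The equation for $q(\omega)$ says exactly that $p\in\mathcal K_q$. Integrating first over $\omega$ gives

$$
\nu=\frac1{2\pi}\int_0^{q_0}\big\langle\gamma^2m^{-3}\,\Theta(p)\big\rangle\,dq,\qquad \Theta(p)=\arcsin\sqrt p+\sqrt{p(1-p)}. \tag{5}
$$

Since $\Theta'(p)=\sqrt{(1-p)/p}$, the function $\Theta$ is concave, and

$$
0\le\Theta(p)-\tfrac\pi2\,p\le C\sqrt{p(1-p)}. \tag{6}
$$

The left inequality gives $\nu\ge\nu_-$.

For equal gates, $m_i^{-1}\Theta'(p_i)=1/(\omega\tau)$ does not depend on $i$. The gradient of the concave integrand in Eq. (5) is then normal to the hyperplane containing $\mathcal K_q$. Equal gates therefore maximize the integrand for every $q$, which proves the last inequality in Eq. (4).

Next let $\bar m=\sqrt{1+qg^2}$. For $p\in\mathcal K_q$,

$$
\langle\gamma^2m^{-3}p\rangle\ge\bar m^{-1}\big(\langle\gamma^2m^{-2}\rangle-1\big)\ge\bar m^{-1}\big(\rho^2\bar m^{-2}-1\big).
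$$

The range $1\le\bar m\le\rho$ lies within $q\le q_0$, so

$$
\nu_-\ge\frac1{2g^2}\int_1^\rho\big(\rho^2\bar m^{-2}-1\big)\,d\bar m=\frac{(\rho-1)^2}{2g^2}.
$$

Each step is an equality when the slopes lie in $\{0,g\}$.

Finally, sort the units by increasing slope and split them into $k$ consecutive groups of size at most $2N/k$. Give the $j$th group the gate $k^{-2j}$. For each $q$ there is a group such that $\omega\tau\le1/k$ in all earlier groups and $\omega\tau\ge k$ in all later ones. Thus $p\le k^{-2}$ before this group and $1-p\le Ck^{-2}$ after it. By Eq. (6), replacing $\Theta(p)$ by $\pi p/2$ costs at most $C/k$.

Let $m_*$ be the value of $m$ at a unit of the exceptional group. For any $p'\in\mathcal K_q$,

$$
\langle\gamma^2m^{-3}(p-p')\rangle=\big\langle\gamma^2m^{-2}(m^{-1}-m_*^{-1})(p-p')\big\rangle\le C/k,
$$

because $m^{-1}-m_*^{-1}$ is nonnegative before that group and nonpositive after it. Hence $\nu\le\nu_-+C/k$. ∎

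The floor is approached by separating the timescales and making the units with the steepest slopes the slowest.

### B. Consequences for pinching and marginal stability

For uniform slopes $\gamma_i=g>1$, Eq. (4) reads

$$
\frac12\Big(1-\frac1g\Big)^2\ \le\ \nu\ \le\ \frac1\pi\Big(\arccos\frac1g-\frac{\sqrt{g^2-1}}{g^2}\Big).
$$

The upper value is the one given by the circular law. As $g\downarrow1$ it has order $(g-1)^{3/2}$, while the lower value has order $(g-1)^2$. At the rest state with $g_h=3$ and $\sigma_r=1/2$, for example, about 11% of the modes of $\mathcal D$ are unstable without gating. Positive gates covered by Theorem 1 can lower this fraction to $1/18$, and no further.

The untrained gates of [1] already reach the floor in an important case. Let the slopes lie in $\{0,g\}$, as for the hard tanh, with $1<\rho<\sqrt2$. This is the range in which a binary gate gives marginal stability. Let $d_i=1/(1+e^{-\alpha_zz_i})$, with i.i.d. centered Gaussian $z_i$ independent of the slopes. Appendix D shows that

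$$
\lim_{\alpha_z\to\infty}\ \lim_{N\to\infty}\nu=\frac{(\rho-1)^2}{2g^2}. \tag{7}
$$

At $\alpha_z=\infty$, in contrast, half the units freeze and $\nu=0$. The approach to marginal stability is thus singular: the unstable modes counted in Eq. (7) persist until the gates close exactly.

## V. One timescale per unit breaks the floor

**Theorem 3.** *Fix $g>\sqrt2$, give all units the slope $g$, and let $\epsilon=e^{-(\log N)^2}$. There is a rule for the gates such that, with probability tending to one:*

- *at least $(\frac12-o(1))N$ units are not frozen, so that $\rho^2\ge g^2/2-o(1)$;*
- *at the weights $J^0$, all nonzero eigenvalues of $\mathcal D$ are negative;*
- *at the perturbed weights $J$, we have $n_+=O(N/\log N)$.*

Here $\rho$ stays above one and $\ell=N^{o(1)}$. Theorems 1 and 2 would therefore force $n_+$ to be of order $N$ if the gates occupied only $N^{1-\delta}$ octaves. So the exponent in the octave restriction is optimal. The construction, in Appendix D, combines a greedy choice of units with the separation of scales of Fisher and Fuller [9].

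## VI. Discussion

*Significance for the update gate:* In the setting of Theorem 1, training affects the fraction of unstable modes only through the joint distribution of gates and slopes. Knowledge of the individual weights is of no further use. Positive gates can make an instability arbitrarily slow, but they cannot bring its dimension below $N\nu_--o(N)$. To remove it, the network must lower $\rho$, for instance by freezing units.

*Significance for other systems:* With equal slopes, Eq. (1) is the random community matrix of May [13], with species abundances $d_i$ [6]. Theorem 2 gives the exact range over which abundances can move the predicted fraction of unstable modes.

*Open questions:* We have not treated output-gate feedback, the additional Jacobian term at time-varying states, or Lyapunov exponents. We make no claim for weight-dependent gates at $\epsilon=0$. The number of octaves at which the floor gives way is located only up to a factor $N^{o(1)}$.

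## Appendix A: Details of the determinant estimates

Constants $C$ depend only on $g$ and $\delta$, and $\|\cdot\|$ is the operator norm. For $t\in\mathbb C^N$, put

$$
H(t)=1-[t]J,\qquad \Phi(t)=\log|\det H(t)|^2 .
$$

Products of vectors are taken entrywise. Since

$$
\det(s-\mathcal D)=\prod_i(s+d_i)\cdot\det H(\gamma T(s)),
$$

the eigenvalues outside $(-\infty,0]$ are the zeros of $\det H(\gamma T(s))$.

### 1. The mean-field potential

The maximizer $q(y)$ in Eq. (2) is unique, continuous in $y$, and lies in $[0,1]$. When positive, it solves $\langle\gamma^2y/(1+q\gamma^2y)\rangle=1$. At a solution, the $q$-derivative of the left side is at most $-1$, by Cauchy–Schwarz. Hence $q$ is nondecreasing in $y$, and

$$
|q(y)-q(y')|\le g^2\langle|y-y'|\rangle,\qquad \partial_iU=\frac{\bar a_i}{1+\bar a_iy_i},\quad \bar a_i=q\gamma_i^2\le g^2. \tag{A1}
$$

With $y=|T(s)|^2$, this gives

$$
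\partial_\theta\,\mathcal U=\sum_i\frac{q\gamma_i^2y_i}{1+q\gamma_i^2y_i}\;2e^x\tau_iy_i\sin\theta. \tag{A2}
$$

For $|\theta|\le2$ we have $|T_i|\le 3/2$ and $0\le\mathcal U\le CN$. In this range, the $i$th term of Eq. (A2) and its Lipschitz constant in $\theta$ are at most $Ce^{-|x-\log d_i|}$.

In particular, the left sides in Theorem 1(a) and (b) involve random variables bounded by $CN\|\chi''\|_1$ and $CN$. The event $\|J^0\|>3$ has exponentially small probability, so we may set $\gamma=0$ on it. All estimates below are trivial on that event. When conditioning on $J^0$, we therefore assume $\|J^0\|\le3$.

### 2. A single Gaussian determinant

The next lemma compares a determinant with its second moment. Regularization and concentration were used for this purpose in [14], and Theorem 6 of [12] is a related statement. We need a version with an exponential moment.

**Lemma 1.** *Let $Y$ be a real invertible $n\times n$ matrix, let $t\in\mathbb C^n$, and let $X$ have independent standard Gaussian entries. Put*

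$$
Z=Y-[t]X,\qquad v=\max_{u\ge0}\big[\log\det(YY^T+u[|t|^2])-u\big].
$$

*For each $\eta\ge1$ there is $\xi=\xi(Y,t,X)\ge0$ such that*

$$
\mathbb E\,e^{\eta\xi}\le e^{C(n+\eta^2\sqrt n)},\qquad \big|\log|\det Z|^2-v\big|\le C\,\xi\,\log\big(3+\eta\|Z^{-1}[t]\|\big).
$$

*Proof.* Let $F_\eta=\log\det(ZZ^*+\eta^2[|t|^2])$ and $\xi=|F_\eta-v|+|F_{2\eta}-v|$. These are finite and continuous in $t$, because $Y$ is invertible. For the moment bound we may thus assume that all $t_i\ne0$, by Fatou's lemma. After factoring out $[t]$, we may take $t=\mathbf 1$ and $Y$ complex.

Let $e_j$ be the sum of the squared moduli of the $j\times j$ minors of $Y$. Distinct minors of $X$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. Expanding in minors gives

$$
\mathbb E\,e^{F_\eta}=\sum_{a=0}^ne_{n-a}\sum_{l=0}^a\binom al^2(a-l)!\,\eta^{2l}.
$$

Since $\binom al^2(a-l)!\le a!\,a^l/(l!)^2$, the inner sum lies between $a!$ and $a!\,e^{2\eta\sqrt n}$. Also $e^v=\max_ue^{-u}\sum_au^ae_{n-a}$, so Stirling's bound gives

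$$
e^v\le\sum_aa!\,e_{n-a}\le e\,(n+1)^{3/2}e^v .
$$

Therefore $0\le\log\mathbb E\,e^{F_\eta}-v\le C\eta\sqrt n$.

The function $\log(\sigma^2+\eta^2)$ of a singular value $\sigma$ is $1/\eta$-Lipschitz. Thus $F_\eta$ is $\sqrt n/\eta$-Lipschitz in $X$ for the Frobenius norm. Gaussian concentration [15, Theorem 5.5] gives

$$
\mathbb E\,e^{\lambda(F_\eta-\mathbb EF_\eta)}\le e^{\lambda^2n/(2\eta^2)}\qquad(\lambda\in\mathbb R).
$$

The choice $\lambda=1$, with Jensen's inequality, yields $|\mathbb EF_\eta-v|\le C\eta\sqrt n+n/(2\eta^2)$. The choice $\lambda=\pm2\eta$ then bounds $\mathbb E\,e^{2\eta|F_\eta-v|}$ by $e^{C(n+\eta^2\sqrt n)}$. The same holds for $F_{2\eta}$, and Cauchy–Schwarz gives the first claim.

For the second claim, let $w_j$ be the squared singular values of $\eta Z^{-1}[t]$. Then

$$
F_\eta-\log|\det Z|^2=\sum_j\log(1+w_j),
$$

$$
\xi\ge F_{2\eta}-F_\eta=\sum_j\log\frac{1+4w_j}{1+w_j}\ge\sum_j\frac{w_j}{1+w_j}.
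$$

The claim follows from $\log(1+w)\le\frac w{1+w}\,(1+\log(1+w))$. ∎

### 3. The role of the noise

The noise is used only to bound inverses, by the row-distance argument of smoothed analysis [16]. Call a random vector $t$, with $|t_i|\le2\gamma_i$, *admissible* if there are disjoint sets $F,B$ determined by $J^0$ such that:

- $t$ vanishes outside $F\cup B$;
- $t_F$ is determined by $J^0$;
- $t_B$ is determined by $J^0$ and the rows of $J$ indexed by $F$.

**Lemma 2.** *For admissible $t$, $\ \mathbb E\big[\|H(t)^{-1}\|^{1/8}\,\big|\,J^0\big]\le C(N/\epsilon)^2$.*

*Proof.* First consider $K=1-[t](A+\epsilon G')$, where $t$ and $A$ are fixed and $G'$ is a principal block of $G$. This matrix is almost surely invertible. The $i$th column of $K^{-1}[t]$ has norm $|t_i|/|K_iv_i|$, where $K_i$ is the $i$th row and $v_i$ is a unit vector annihilated by the other rows. Given those rows, either the real or the imaginary part of $G'_iv_i$ has variance at least $1/(2N)$. The column norm thus exceeds $R$ with probability at most $C\sqrt N/(\epsilon R)$. Summing over the columns,

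$$
\mathbb E\,\|K^{-1}[t]\|^{1/2}\le C(N/\epsilon)^2 .
$$

Apply this to $H_{FF}$, given $J^0$. Apply it also to the Schur complement

$$
K=1-[t_B]\big(J_{BB}+J_{BF}H_{FF}^{-1}[t_F]J_{FB}\big),
$$

given everything except $G_{BB}$. Put $R_1=\|H_{FF}^{-1}[t_F]\|$ and $R_2=\|K^{-1}[t_B]\|$. Block elimination and the identity $H^{-1}=1+H^{-1}[t]J$ give

$$
\|H^{-1}\|\le C(1+R_1)^2(1+R_2)(1+\|J\|)^3 .
$$

Hölder's inequality with exponents $2,4,4$ finishes the proof. ∎

We record two consequences. For any family of at most $3N$ admissible vectors, Markov's inequality gives

$$
\mathbb E\big[\max\log^2(3+\|H(t)^{-1}\|)\,\big|\,J^0\big]\le C\ell^2. \tag{A3}
$$

If admissible vectors $t,t'$ are both determined by $J^0$, then

$$
\mathbb E\big[\,|\Phi(t)-\Phi(t')|\,\big|\,J^0\big]\le C(N/\epsilon)^2\,\|t-t'\|_\infty^{1/16}. \tag{A4}
$$

Indeed, the difference is at most $2N\log(1+\|t-t'\|_\infty\|J\|R)$, where $R$ is the larger of the two inverse norms. Now use $\log(1+a)\le16a^{1/16}$ and Cauchy–Schwarz.

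## Appendix B: Details of the passage from large blocks to small blocks

### 1. Block potentials

Let $\mu=\lceil N/\epsilon\rceil^{-64}$. Let $\mathcal G$ consist of the points of $\mu(\mathbb Z+i\mathbb Z)$ of modulus at most 2, and let

$$
\mathcal Y=\{|z|^2:\ z\in\mathcal G,\ |z|\le1\}.
$$

Both sets contain 0 and 1.

A *label* consists of an ordering of the units, slopes in $\mu\mathbb Z\cap[0,g]$, and a partition $\mathcal P$ into at most $4N^{1-\delta}$ blocks of consecutive units. There are at most $e^{CN\ell}$ labels. In this Appendix, $\gamma$ and $U$ refer to the slopes of the label.

Fix a label and a block $B$ of size $n$. Let $F$ be the set of units before $B$. For $z\in\mathcal G^B$, put

$$
t^B(z)=(\gamma_F,\ \gamma_Bz,\ 0).
$$

The determinant of $H(t^B(z))$ equals its principal minor on $F\cup B$. The rows $F$ of this submatrix form a real matrix $A$ that does not depend on $z$. Let the columns of $Q$ be an orthonormal basis of $\ker A$. Its rows in $B$ form a matrix $Q_B$, which is invertible because $H_{FF}$ is almost surely invertible. Then

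$$
|\det H(t^B(z))|^2=\det(AA^T)\,N^{-n}\,|\det Z|^2,\qquad Z=Y-[\gamma_Bz]X,
$$

where $Y=\sqrt N\,Q_B$ and $X=\sqrt N\,J_{B,F\cup B}\,Q$. Given the rows $F$ of $J$, the matrix $X$ is standard Gaussian. Restricting $H$ to $\ker A$ shows that $\|Z^{-1}\|\le N^{-1/2}\|H^{-1}\|$.

Define the *block potential*

$$
V_B(y)=\log\det(AA^T)-n\log N+\max_{u\ge0}\big[\log\det(YY^T+u[\gamma_B^2y])-u\big].
$$

It depends on $J$ only through the rows before $B$. If $B$ contains all the units, then $V_B=U$.

Apply Lemma 1 with $\eta=N^{\delta/4}$, and let $\xi_B$ be the maximum of $\xi$ over $z\in\mathcal G^B$. For all such $z$,

$$
\big|\Phi(t^B(z))-V_B(|z|^2)\big|\le C\,\xi_B\,\log\big(3+\|H(t^B(z))^{-1}\|\big). \tag{B1}
$$

The variable $\xi_B$ depends only on the rows in $F\cup B$. Given the rows $F$, a sum over the grid bounds the expectation of $e^{\eta\xi_B}$ by $e^{C(n\ell+\eta^2\sqrt n)}$.

Put $\Xi_{\mathcal P}=\sum_{B\in\mathcal P}\xi_B$. Since $\eta^2\sum_B\sqrt{|B|}\le\eta^2\sqrt{N|\mathcal P|}\le2N$, successive conditioning gives $\mathbb E\,e^{\eta\Xi_{\mathcal P}}\le e^{CN\ell}$. A bound of the same form survives summation over all labels. Thus, even for a random label,

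$$
\big(\mathbb E\,\Xi_{\mathcal P}^2\big)^{1/2}\le C\ell N^{1-\delta/4}. \tag{B2}
$$

### 2. A deterministic refinement lemma

Regard $U$ as a function on $[0,1]^B$ by setting $y=1$ before $B$ and $y=0$ after $B$. Let $\mathcal O_B$ be the oscillation, meaning the maximum minus the minimum, of $V_B-U$ on $\mathcal Y^B$.

Now split $B$ into consecutive sub-blocks $b$. Let $\mathcal O_{B,b}$ be the oscillation of the same function over the points of $\mathcal Y^B$ that equal 1 before $b$ and 0 after $b$.

**Lemma 3.** *For every such splitting,*

$$
\sum_b\mathcal O_{B,b}\le C\,n^{7/8}(1+\mathcal O_B)^{1/8}+\mathcal O_B .
$$

The bound does not depend on the number of sub-blocks.

*Proof.* Write $V=V_B$ and $M=YY^T$. Let $\zeta_l(y)$ be the eigenvalues of $M^{-1/2}[\gamma^2y]M^{-1/2}$, and put

$$
h_y(u)=\sum_l\frac{u\zeta_l}{1+u\zeta_l}.
$$

The ratio $h_y(u)/u$ is nonincreasing in $u$ and nondecreasing in $y$. Hence the unique maximizer $u(y)$ is nondecreasing in $y$. Moreover $h_y(u)\le u$ for $u\ge u(y)$, with equality at $u(y)$.

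Differentiating the maximum gives

$$
\partial_iV=\frac{a_i}{1+a_iy_i},\qquad a_i=u(y)\,\gamma_i^2\,\big(M+u(y)[\gamma^2y^{(i)}]\big)^{-1}_{ii},
$$

where $y^{(i)}$ is $y$ with its $i$th entry set to zero. It follows that

$$
\sum_iy_i\,\partial_iV=u(y),\qquad u(y')\,a_i(y)\ge u(y)\,a_i(y')\quad\text{for }y\le y'. \tag{B3}
$$

The determinant in $V$ is a polynomial in $y$ with nonnegative coefficients, so $V$ is convex in $\log y$.

Put $\beta=(1+\mathcal O_B)/n$. Both $V$ and $U$ are nondecreasing, so telescoping gives $\sum_b\mathcal O_{B,b}\le\mathcal O_B+2g^2n$. We may therefore assume that $\beta$ is smaller than a fixed small constant.

*Step 1: gradients at the corners.* Let $y^k$ have its first $k$ entries equal to 1 and the others equal to 0. Let $S$ be the set of $i\le k$ with $\partial_iU>\partial_iV$ at $y^k$. Multiply the entries in $S$ by some $e^{-\lambda}\in\mathcal Y$ with $\sqrt\beta\le\lambda\le2\sqrt\beta$. Such a value exists because $\beta\ge1/N$.

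By convexity, $V$ drops by at most $\lambda\sum_S\partial_iV$. By Eq. (A1), $U$ drops by at least $\lambda\sum_S\partial_iU-C\lambda^2n$. The two drops differ by at most $\beta n$. Using also $\bar a_i\le g^2$, we obtain at $y^k$

$$
\sum_{i\le k}(\partial_iU-\partial_iV)_+\le C\sqrt\beta\,n,\qquad \sum_{i\le k}(\bar a_i-a_i)_+\le C\sqrt\beta\,n. \tag{B4}
$$

*Step 2: telescoping on short runs.* Put $\varrho=\beta^{3/8}$. At most $1/\varrho$ sub-blocks are longer than $\varrho n$, and together they contribute at most $\beta n/\varrho$. Group the others into at most $C/\varrho$ runs of consecutive sub-blocks, each of total length at most $2\varrho n$.

For a run $P=(j,k]$, put $\kappa=u(y^j)/u(y^k)$, with $\kappa=1$ if the denominator vanishes. Let $y^j\le y\le y^k$ and $i\in P$. Equation (B3) gives $a_i(y)\ge\kappa\,a_i(y^k)$, while $\bar a_i(y)\le\bar a_i(y^k)$. Hence

$$
\partial_i(U-V)(y)\le e_i:=(1-\kappa)\,\bar a_i(y^k)+\big(\bar a_i(y^k)-a_i(y^k)\big)_+ .
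$$

The function $V-U+\sum_{i\in P}e_iy_i$ is therefore nondecreasing on this box. Its oscillation for a sub-block is the difference of its values at two successive corners, and these differences telescope. With Eq. (B4),

$$
\sum_{b\subset P}\mathcal O_{B,b}\le\beta n+2\sum_{i\in P}e_i\le C\sqrt\beta\,n+2(1-\kappa)\sum_{i\in P}\bar a_i(y^k). \tag{B5}
$$

*Step 3: the last term of Eq. (B5).* First consider the runs with $u(y^k)\le\varrho^{1/3}n$, and let $k_*$ be their largest endpoint. By the monotonicity of $\bar a_i$ and Eqs. (B3) and (B4), their total contribution is at most

$$
2\sum_{i\le k_*}\bar a_i(y^{k_*})\le C\sum_{i\le k_*}\partial_iU(y^{k_*})\le C\big(u(y^{k_*})+\sqrt\beta\,n\big)\le C\varrho^{1/3}n .
$$

For any other run, write $u=u(y^k)$ and $\lambda=\max(\kappa,\frac12)$. At $y^k$, the numbers $w_l=u\zeta_l/(1+u\zeta_l)$ sum to $u$. Thus

$$
h_{y^k}(\lambda u)=\sum_l\frac{\lambda w_l}{1-(1-\lambda)w_l}\ge\lambda u+\lambda(1-\lambda)\frac{u^2}n .
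$$

Passing from $y^j$ to $y^k$ is a perturbation of rank at most $|P|$. Interlacing and $\lambda u\ge u(y^j)$ give

$$
h_{y^k}(\lambda u)\le h_{y^j}(\lambda u)+|P|\le\lambda u+|P| .
$$

Since $\lambda(1-\lambda)\ge(1-\kappa)/4$, we get $1-\kappa\le4n|P|/u^2\le8\varrho^{1/3}$. These runs also contribute at most $C\varrho^{1/3}n$ in total.

Altogether, $\sum_b\mathcal O_{B,b}\le C(\sqrt\beta/\varrho+\varrho^{1/3})\,n\le C\beta^{1/8}n$. ∎

### 3. Iteration

**Lemma 4.** *Consider a label determined by $J^0$, whose slopes are those of the rule rounded down to $\mu\mathbb Z$. Then, for some $c=c(\delta)\in(0,\delta/8]$,*

$$
\mathbb E\sum_{B\in\mathcal P}\mathcal O_B\le C\ell^2N^{1-c}.
$$

*Proof.* Merge the blocks of $\mathcal P$ in consecutive groups of $m=\lceil N^{\delta/8}\rceil$, the last group possibly smaller. Call the result $\mathcal P'$.

For $b\in\mathcal P$ inside $B\in\mathcal P'$, choose $z\in\mathcal G^b$ to maximize $|V_b(|z|^2)-V_B(1,|z|^2,0)|$. This choice depends only on $J^0$ and the rows before $b$. The vector $t^b(z)=t^B(1,z,0)$ is therefore admissible. Applying Eq. (B1) to both blocks at this vector bounds the maximum by $C(\xi_b+\xi_B)\log(3+\|H^{-1}\|)$. Equations (A3) and (B2), with Cauchy–Schwarz, give

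$$
\mathbb E\sum_{b\in\mathcal P}\mathcal O_b\le\mathbb E\sum_{B\in\mathcal P'}\sum_{b\subset B}\mathcal O_{B,b}+Cm\,\ell^2N^{1-\delta/4}.
$$

Put $a(\mathcal P)=N^{-1}\,\mathbb E\sum_{B\in\mathcal P}(1+\mathcal O_B)$. Lemma 3 and Hölder's inequality yield

$$
a(\mathcal P)\le C\big(a(\mathcal P')^{1/8}+a(\mathcal P')+\ell^2N^{-\delta/8}\big).
$$

After at most $\lceil8/\delta\rceil$ mergers a single block remains. For it $V_B=U$, so $a=1/N$. Iterating the inequality back to $\mathcal P$ proves the lemma. ∎

## Appendix C: Details of the eigenvalue count

As in Bode's integral relations [17], we count unstable zeros by integrating a log-determinant over all frequencies. Let

$$
\mathcal E(x,\theta)=\Phi\big(\gamma T(e^{x+i\theta})\big)-\mathcal U(x,\theta).
$$

### 1. An estimate over all timescales

We claim that for $0\le\varsigma\le1/3$ and $|\theta|\le\pi/2+\varsigma$,

$$
\mathbb E\int_{\mathbb R}\big|\mathcal E(x,\theta)-\mathcal E(x,0)\big|\,dx\le C\ell^3N^{1-c}+CN\varsigma^2. \tag{C1}
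$$

Order the units by decreasing $d_i$. Put $W=\log(1/\mu)\le C\ell$, and define

$$
I_k=[kW,(k+1)W),\qquad B_k=\{i:\ (k-1)W\le\log d_i<(k+2)W\}.
$$

For each residue of $k$ modulo 3, the nonempty sets $B_k$ form a partition into at most $4N^{1-\delta}$ blocks. Together with the rounded slopes, these partitions give three labels to which Lemma 4 applies.

*Empty windows.* If $B_k$ is empty, every $x\in I_k$ is at distance at least $W$ from all the $\log d_i$. We have

$$
|T_i(e^{x+i\theta})-T_i(e^x)|\le Ce^{-|x-\log d_i|}.
$$

By Eqs. (A2) and (A4), all these windows together contribute at most $CN(N/\epsilon)^2e^{-W/16}\le C$.

*Nonempty windows.* There are at most $3N$ of these. For $x\in I_k$, round the entries of $T(s)$ in $B=B_k$ to a point $z\in\mathcal G^B$. Then $\|\gamma T(s)-t^B(z)\|_\infty\le C\mu$. We make three replacements.

First, replace $\gamma T(s)$ by $t^B(z)$ in $\Phi$, and make the corresponding change in $U$. By Eqs. (A1) and (A4), the expected integrated error is at most $C\ell$.

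Second, replace $\Phi(t^B(z))$ by $V_B(|z|^2)$. Write $x=kW+x'$. For each fixed $x'\in[0,W)$, Eqs. (B1), (B2) and (A3) bound the expected error, summed over $k$, by $C\ell^2N^{1-\delta/4}$. Integration over $x'$ costs a factor $W$.

Third, replace $|z_i|^2$ by $\min(|z_i|^2,1)\in\mathcal Y$. Both potentials have logarithmic derivatives in $[0,1]$, so the error is at most $\sum_i\log_+|T_i|^2+CN\mu$. Now $|T_i|>1$ requires $e^x\tau_i<2\varsigma$, and then $\log|T_i|^2\le C\varsigma e^x\tau_i$. The integrated error is thus at most $CN\varsigma^2+C$.

After these replacements, the values at the angles $\theta$ and $0$ differ by at most $\mathcal O_{B_k}$. Lemma 4 bounds $W\,\mathbb E\sum_k\mathcal O_{B_k}$ by $C\ell^3N^{1-c}$. This proves Eq. (C1).

### 2. Proof of Theorem 1

For an analytic function $f$, the distribution $\Delta\log|f|^2$ is $4\pi$ times the counting measure of its zeros. Since $\int\chi''\,d\theta=0$, the difference in part (a) equals

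$$
\frac1{4\pi}\iint\psi\chi''\,\big(\mathcal E(x,\theta)-\mathcal E(x,0)\big)\,dx\,d\theta+\frac1{4\pi}\iint\psi''\chi\,\mathcal E\,dx\,d\theta .
$$

Equation (C1) with $\varsigma=0$ bounds the first term. For the second, use the partition with a single block, for which $V_B=U$. After rounding by Eq. (A4), the estimates (B1), (B2) and (A3) bound its expected absolute value by $C\|\chi\|_1\ell^2N^{1-\delta/4}$. Since $\|\chi\|_1\le C\|\chi''\|_1$, part (a) follows.

For part (b), choose even smooth functions $\chi_-\le\mathbf 1_{(-\pi/2,\pi/2)}\le\chi_+$. Let them decrease from 1 to 0 within distance $\varsigma$ of $\pi/2$, with $\|\chi_\pm''\|_1\le C/\varsigma$. Repeat the argument above with $\psi\to1$ and $\|\psi''\|_1\to0$, now using Eq. (C1) with $\varsigma>0$. An integration by parts in $\theta$ gives

$$
\mathbb E\,\Big|\sum_\lambda\chi_\pm(\arg\lambda)-N\int_0^\pi(-\chi_\pm')(\theta)\,\nu_\theta\,d\theta\Big|\le\frac{C\ell^3N^{1-c}}\varsigma+CN\varsigma,
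$$

where $\nu_\theta=(2\pi N)^{-1}\int\partial_\theta\,\mathcal U\,dx$. By Eq. (A2), $\nu_\theta$ is $C$-Lipschitz for $|\theta|\le2$, and $\nu_{\pi/2}$ is the quantity in Eq. (3). The two sums bracket $n_+$. Taking $\varsigma=N^{-c/2}/3$ proves part (b), with $c/2$ in place of $c$. ∎

### 3. Proof of the Corollary

Order the units by decreasing gate. Let $S$ consist of those $i$ with $d_i\ge d_*$ and $N^{-1}\sum_{j\le i}\gamma_j^2\ge1+\vartheta/2$. Then $\sum_{i\in S}\gamma_i^2\ge N\vartheta/2$.

Choose $a=a(\vartheta)\le1/2$ sufficiently small. For $i\in S$ and $ad_i\le e^x\le2ad_i$, every $j\le i$ has $y_j\ge(1+2a)^{-2}$. For $|\theta|\le\pi/2$, this gives $\langle\gamma^2y\rangle\ge1+\vartheta/4$, and hence $q\ge\vartheta/(4g^2)$. All terms of Eq. (A2) are nonnegative for $0\le\theta\le\pi/2$, so

$$
\int_{\log(ad_*)}^0\partial_\theta\,\mathcal U\,dx\ge c_1N\qquad(\pi/6\le\theta\le\pi/3),
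$$

with $c_1=c_1(g,\vartheta)>0$.

Let $\chi$ be even and decrease from 1 to 0 on $[\pi/6,\pi/3]$. Let $\psi$ equal 1 on $[\log(ad_*),0]$ and fall to zero over a distance $R$ on each side, with $\|\psi''\|_1\le C/R$. Then

$$
\iint\mathcal U\,\Delta\varphi\;dx\,d\theta\ge2c_1N-CN/R .
$$

For a large constant $R$, Theorem 1(a) gives at least $c_1N/(4\pi)-o(N)$ eigenvalues with $|\arg\lambda|\le\pi/3$ and $|\lambda|\ge ae^{-R}d_*$, with probability tending to one. ∎

## Appendix D: Details of the examples

### 1. Steep sigmoidal gates

We prove Eq. (7). The limit in $N$ exists by the law of large numbers and dominated convergence in Eq. (5). Only the units of slope $g$ matter. The constraint $p\in\mathcal K_q$ says that the mean of $1-p_i$ over these units is $\bar m^2/\rho^2\ge\rho^{-2}>1/2$.

Fix $K>1$. If $\omega(q)\ge1/(2K)$, then for large $\alpha_z$ nearly all units with $z_i<0$ have $p_i$ close to 1. This violates the constraint. So $\omega(q)<1/(2K)$ for all $q$ when $\alpha_z$ is large, and every unit with $z_i\ge0$ has $\omega\tau_i<1/K$.

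The units with $1/K\le\omega\tau_i\le K$ therefore have negative $z_i$ in an interval of length at most $\log(2K^2)/\alpha_z$. By the Glivenko–Cantelli theorem, their fraction vanishes in the iterated limit, uniformly in $q$. All other units have $\sqrt{p_i(1-p_i)}\le C/K$.

For these slopes, $\langle\gamma^2m^{-3}p\rangle$ is constant on $\mathcal K_q$. Equations (5) and (6) thus give $\limsup(\nu-\nu_-)\le C/K$. Letting $K\to\infty$ proves Eq. (7).

### 2. Proof of Theorem 3

Let $A=1-gJ^0$, and write $A_F$ for its principal submatrix on $F$. Examine the units in order, starting from $F=\emptyset$. Add unit $i$ to $F$ if the pivot

$$
P_i=\frac{\det A_{F\cup\{i\}}}{\det A_F}=1-gJ^0_{ii}-g^2J^0_{iF}A_F^{-1}J^0_{Fi}
$$

is positive. Let $F_1\subset\dots\subset F_m$ be the successive accepted sets. Freeze the rejected units, and give the $k$th accepted unit the gate $\Lambda^{-k}$.

The set $F$ at step $i$ depends only on the leading $(i-1)\times(i-1)$ block of $J^0$. Given this block and $J^0_{Fi}$, the pivot is Gaussian with mean 1. Each unit is thus accepted with conditional probability at least $1/2$. By Azuma's inequality, $m\ge(\frac12-o(1))N$ with probability tending to one.

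We next recall the argument of [9]. Let $A'$ be a real $m\times m$ matrix with nonzero leading minors $D_1,\dots,D_m$, and put $D_0=1$. As $\Lambda\to\infty$, the coefficient of $s^{m-k}$ in $\det(s+[d]A')$ is $d_1\cdots d_k\,(D_k+O(1/\Lambda))$. The roots are therefore eventually real and equal to $-(1+o(1))\,d_kD_k/D_{k-1}$. The number of unstable eigenvalues is then the number of sign changes in $D_0,\dots,D_m$.

Choose $\Lambda=\Lambda_N$ so large that this description holds for both $J^0$ and $J$ with probability at least $1-1/N$. At $J^0$ all the minors are positive, which proves the second assertion.

It remains to count the minors whose sign is changed by the noise. Two Gaussian small-ball bounds give

$$
\|A_F^{-1}J^0_{Fi}\|\ge N^{-3}\|A_F^{-1}\|,\qquad |P_i|\ge N^{-3}\|A_F^{-1}J^0_{Fi}\|,
$$

except with conditional probability $CN^{-5/2}$. So with probability tending to one, $|P_i|\ge N^{-6}\|A_F^{-1}\|$ at every step, where $\|A_\emptyset^{-1}\|=1$. We may also assume $\|J^0\|,\|G\|\le3$.

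The product of the accepted pivots is $\det A_{F_m}\le(1+3g)^N$. Hence

$$
\sum_{k<m}\log\|A_{F_k}^{-1}\|\le CN\log N,
$$

and each term is at least $-\log(1+3g)$. Since $\|J-J^0\|\le6\epsilon$, the $k$th minor can change sign only if $\|A_{F_k}^{-1}\|\ge1/(6g\epsilon)$. As $\log(1/\epsilon)=(\log N)^2$, this happens for $O(N/\log N)$ values of $k$. Each changed minor creates at most two sign changes, so $n_+=O(N/\log N)$. ∎
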